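# A short proof of the regret bound for online allocation of time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boursier, Garrec, Perchet and Scarsini (2021) designed an algorithm for accepting or declining time-consuming tasks with an unknown $\beta$-Hölder reward function, and bounded its regret by $O(T^{(\beta+1)/(2\beta+1)}\sqrt{\ln T})$. We give a short, elementary proof for the same algorithm, with the same confidence radii and tuning. The algorithm's threshold estimate is a maximum of empirical reward rates that do not depend on its decisions, and one application of the Cauchy–Schwarz inequality controls all these rates. We recover the published inequality at every horizon when the scale parameters are at least one. For arbitrary parameters that inequality is false as printed, and we prove a corrected form with the same rate.

## 1 Introduction

**Motivation.** An agent who can work on only one task at a time must put a price on her time. The right price depends on the rewards of all tasks, yet she learns only about those she accepts. Her estimate of the price thus censors the data from which the next estimate is computed.

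This feedback loop is the difficulty in the main theorem of Boursier et al. (2021, Theorem 4.5), hereafter BGPS. Their proof first treats uncensored data, using a risk bound for nonparametric least squares (Györfi et al., 2002) and a McDiarmid inequality for unbounded variables (Kontorovich, 2014). An induction with a modified reward function then handles censoring. Finally, a decomposition into five events turns estimation errors into regret.

None of these steps is needed. The estimate is the best empirical reward rate among the acceptance sets that have not been discarded. Censoring only removes candidates from this maximum, so a bound that is uniform over all sets applies whatever the agent has done.

**Organization and main contributions.** Section 2 recalls the model and bounds the regret by a sum of nonnegative losses. Section 3 proves the uniform bound, which involves no algorithm. Section 4 deduces the regret theorem and shows why its dependence on the parameters needs a correction. The Appendix contains complete proofs. They use no result of BGPS, and the only concentration tools they import are Hoeffding's lemma and Ville's inequality.

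**Related work.** The model, the algorithm and the rate are due to BGPS. We keep their Poisson bound on the number of proposals and the usual summation of confidence radii over bins. A reverse form of our Lemma 2.1 appears in their lower-bound proof.

The equivalence between maximizing a ratio and finding a root is classical (Dinkelbach, 1967). György et al. (2007) estimate an optimal reward rate by a maximum over stationary policies, with finitely many contexts. Our observation is that the BGPS estimator is itself such a maximum. The use of peeling to bound the expected violation of a confidence interval comes from the analysis of MOSS (Audibert and Bubeck, 2009). The Gaussian linearization in Appendix B is standard (Wainwright, 2019, Chapter 2).

Neely (2021), Xu et al. (2024) and Wei et al. (2024) learn reward rates in related models by stochastic approximation. Their guarantees concern different algorithms.

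## 2 Model and benchmark

### 2.1 The problem: accepting or declining tasks

Proposal $n$ arrives after an idle time $S_n$ and reveals a duration $X_n\in[0,C]$. The idle times are i.i.d. exponential with rate $\lambda$, and the durations are i.i.d. with an unknown law. If the agent accepts ($a_n=1$), she spends time $X_n$ and observes the reward $Y_n=r(X_n)+\varepsilon_n$. If she declines ($a_n=0$), then $Y_n$ stays hidden.

The unknown function $r$ takes values in $[E,D]$, where $E\le0\le D$. It is $(L,\beta)$-Hölder for some $L>0$ and $\beta\in(0,1]$, meaning that $|r(x)-r(y)|\le L|x-y|^\beta$.

A variable $Z$ is *$v$-subgaussian* if $\mathbb Ee^{tZ}\le e^{t^2v/2}$ for all real $t$. The pairs $(X_n,\varepsilon_n)$ are independent of each other and of the idle times, and $\varepsilon_n$ is $\sigma^2$-subgaussian given $X_n$. We write
$$\mathbf X=(X_n)_{n\ge1},\qquad \tau=\lambda T+1,\qquad \rho=\max(\sigma,D-E),$$
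where $T$ is the horizon. We exclude the trivial case $\rho=0$.

The last proposal that counts has index
$$\theta=\min\Big\{n:\sum_{i\le n}(S_i+a_iX_i)>T\Big\}\ \le\ \Theta:=\min\Big\{n:\sum_{i\le n}S_i>T\Big\}.$$
The variable $\Theta-1$ is Poisson with mean $\lambda T$ and is independent of all durations and noises. In particular,
$$\mathbb E\,\Theta=\tau,\qquad \mathbb E[\Theta(\Theta-1)]=\tau^2-1.\tag{2.1}$$

### 2.2 The benchmark: the price of time

The map $c\mapsto\lambda\mathbb E(r(X_1)-cX_1)_+-c$ is continuous and strictly decreasing, and it has a unique root $c^*\in[0,\lambda D]$. As in BGPS, the regret is
$$R(T)=c^*T-\mathbb E\sum_{n\le\theta}a_nr(X_n).$$
Let $g(x)=r(x)-c^*x$ be the net gain of a task when time costs $c^*$ per unit. Its positive part $g_+$ satisfies $\mathbb Eg_+(X_1)=c^*/\lambda$. The loss on task $n$ is
$$\Delta_n=g_+(X_n)-a_ng(X_n)\in[0,(1+\lambda C)\rho].$$

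**Lemma 2.1.** *Every policy satisfies $R(T)\le\rho\tau$ and $R(T)\le\mathbb E\sum_{n\le\theta}\Delta_n$.*

## 3 Warm up: fixed acceptance sets

Split $[0,C]$ into $M$ intervals of length $h=C/M$, called bins. Let $x^B$ be the left endpoint of bin $B$, and let $B_i$ be the bin containing $X_i$. For a union of bins $A$, possibly empty, define
$$t_n(A)=n+\lambda\sum_{i\le n}x^{B_i}\mathbf 1_A(X_i),\qquad p_n(A)=\frac{\lambda}{t_n(A)}\sum_{i\le n}Y_i\mathbf 1_A(X_i).$$
Thus $p_n(A)$ is the reward rate earned by accepting exactly the tasks in $A$, with durations rounded down and idle times replaced by their mean. It is defined whether or not the agent observes the rewards involved.

Fix $\delta\in(0,1]$, and set $d=(D-E)/2$, $s=\sqrt{\sigma^2+d^2}$ and
$$\zeta_n=2s\sqrt{\frac{\ln(1/\delta)}n}+\kappa\max(\sigma,d)\sqrt{\frac{1+\ln n}{hn}}.$$
In BGPS, $\kappa\le150$ is a universal constant taken from a regression upper bound. Here any $\kappa\in[2,150]$ will do.

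**Proposition 3.1.** *Assume that*
$$\lambda\ge1\quad\text{or}\quad C\le1+\ln(1/h).\tag{3.1}$$
*For each $n\ge1$, with probability at least $1-2\delta$, every union of bins $A$ satisfies*
$$-\zeta_n-\frac1n\sum_{i\le n}(g_+-g\mathbf 1_A)(X_i)\ \le\ \frac{p_n(A)-c^*}{\lambda}\ \le\ \zeta_n+c^*h.\tag{3.2}$$

So no set appears to earn much more than $c^*$, and a set that makes only cheap mistakes appears to earn nearly $c^*$.

Let $G_n$ be the event that (3.2) holds for all $A$ at all indices $1,\dots,n$. Under (3.1), $\mathbb P(G_n^c)\le2n\delta$.

## 4 Bandit feedback

We first recall Algorithm 2 of BGPS. Among the first $n$ tasks, let $N_n^B$ count the accepted ones in bin $B$, and let $\hat r_n^B$ be their average reward (zero if there are none). Call $B$ *active* at step $n$ if none of the first $n$ tasks was declined in $B$. The threshold estimate $\hat c_n$ is the root of
$$\hat\Phi_n(c)=\frac\lambda n\sum_{B\text{ active}}N_n^B(\hat r_n^B-cx^B)_+-c,\qquad c\ge0.$$
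The confidence radii, which BGPS index by $n-1$, are
$$\eta_n^B=\bar\sigma\sqrt{\frac{\ell}{2N_n^B}}+Lh^\beta,\qquad \xi_n=\lambda(\zeta_n+b),$$
where
$$\ell=\ln(M/\delta),\qquad \bar\sigma=\sqrt{\sigma^2+L^2h^{2\beta}/4},\qquad b=\sqrt8\,L(h/2)^\beta+\lambda Dh.$$
Since $b\ge Lh^\beta+c^*h$, the function $g$ varies by at most $b$ on each bin.

> **Bandit algorithm (BGPS).** Put $\hat c_n^-=\hat c_n-\xi_n$. Task $n+1$, lying in bin $B$, is accepted if and only if
> $$N_n^B=0\qquad\text{or}\qquad \hat r_n^B+\eta_n^B\ge\hat c_n^-x^B.$$

This rule never uses the idle times. We may therefore run it for all $n$, and the whole run is independent of $\Theta$.

The next identity connects the algorithm to Section 3.

**Lemma 4.1.** *We have $\hat c_n=\max_Ap_n(A)$, where $A$ ranges over the unions of bins that are active at step $n$.*

The radius $\eta_n^B$ is too narrow for the usual union bound, since the subgaussian tail estimate at $\sigma\sqrt{\ell/(2N_n^B)}$ is only $(\delta/M)^{1/4}$. To leave the algorithm unchanged, we bound the amount by which the radius is exceeded.

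**Lemma 4.2.** *There are variables $U_B\ge0$, determined by the durations and noises, such that $\mathbb E[U_B\mid\mathbf X]\le27\sigma(\delta/M)^{1/5}$ and*
$$|\hat r_n^B-r(x)|\le\eta_n^B+U_B\qquad\text{whenever }x\in B\text{ and }N_n^B\ge1.$$

The control of the threshold is now deterministic. Put $\bar U_n=\frac1n\sum_{i\le n}U_{B_i}$.

**Proposition 4.3.** *For $n\ge1$, the following hold on $G_n$.*

1. *If one of the first $n+1$ tasks is declined in bin $B$, then $g\le U_B$ on $B$.*
2. *We have $0\le c^*-\hat c_n^-\le2\xi_n+\lambda\bar U_n$.*

Summing the losses gives an explicit bound.

**Proposition 4.4.** *Under (3.1), for every $T>0$,*
$$R(T)\le\underbrace{4\lambda C\tau\zeta_\tau+\bar\sigma\sqrt{8M\ell\tau}}_{R_1}+\underbrace{(4\tau+2\lambda C)b+(1+\lambda C)\rho\big(M+\delta\tau^2+27\tau(\delta/M)^{1/5}\big)}_{R_2}.$$

It remains to insert the tuning of BGPS, which is defined for $T\ge1$.

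**Theorem 4.5.** *Take $\delta=1/T^2$ and $M=\big\lceil CL^{\frac2{2\beta+1}}(\lambda T+1)^{\frac1{2\beta+1}}\big\rceil$. There is a universal constant $\kappa_1$ such that the bandit algorithm satisfies*
$$R(T)\le\kappa_1\max(\lambda C,\sqrt C)\,\max(\sigma,D-E)\,L^{\frac1{2\beta+1}}(\lambda T+1)^{\frac{\beta+1}{2\beta+1}}\sqrt{\ln(\lambda T+1)}\tag{4.1}$$
*in each of the following cases:*

- *(a) for every $T\ge1$, if $\lambda,C,L,\rho\ge1$;*
- *(b) for arbitrary parameters, if $T\ge T_0$, where $T_0$ depends only on $\lambda,C,L,\beta,\rho$.*

When $\lambda^2C\ge1$, and in particular in case (a), the first maximum equals $\lambda C$. Then (4.1) is exactly the inequality of BGPS. Moreover, case (b) and the bound $R(T)\le\rho\tau$ give their inequality for all parameters and all $T\ge1$, if its constant may depend on the parameters.

BGPS state the inequality with the factor $\lambda C$, a universal constant, and no restriction on the parameters or the horizon. That statement cannot hold, and both amendments in case (b) are needed.

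**Proposition 4.6.** *Let $C=\beta=\sigma=1$, $D=0$ and $E=-1$, with the tuning of Theorem 4.5.*

1. *For $\lambda=1$ and any $T\ge1$ and $L>0$, some instance has $R(T)\ge1$. Hence (4.1) fails at every fixed horizon when $L$ is small enough.*
2. *For $L=1$, any $\lambda\le1$ and all large $T$, some instance has $R(T)\ge\frac1{18}\tau^{2/3}\sqrt{\ln\tau}$. Hence $\lambda C$ cannot replace $\max(\lambda C,\sqrt C)$ in case (b).*

## 5 Conclusion

Writing the threshold estimate as a maximum separates the randomness from the agent's decisions. The estimate cannot be much too large, because no acceptance set looks too good. Declined bins are then nearly worthless, so a nearly optimal set remains in the maximum, and the estimate cannot be much too small. This argument runs in one direction, which is why it needs no induction.

# Appendix

We use two classical facts.

- **Hoeffding's lemma (1963).** A centered variable with values in an interval of length $2d$ is $d^2$-subgaussian.
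- **Ville's inequality (1939).** A nonnegative supermartingale started at $1$ ever reaches $[y,\infty)$ with probability at most $1/y$.

## A Proofs of Section 2

*Proof of Lemma 2.1.* The first bound follows from $c^*T\le D\tau$, $r\ge E$ and $\mathbb E\theta\le\tau$. For the second, the inequality $T<\sum_{n\le\theta}(S_n+a_nX_n)$ gives
$$R(T)\le\mathbb E\sum_{n\le\theta}\big(c^*S_n-a_ng(X_n)\big).$$
The event $\{\theta\ge n\}$ is independent of $(S_n,X_n)$, and $c^*\mathbb ES_n=\mathbb Eg_+(X_n)$. As $\mathbb E\theta<\infty$, we may replace $c^*S_n$ by $g_+(X_n)$ term by term. ∎

## B Proofs of Section 3

*Proof of Proposition 3.1.* Fix $n$. Let $n_B$ count the first $n$ proposals that fall in $B$, accepted or not, and set
$$H=\sum_{i\le n}\Big(g_+(X_i)-\frac{c^*}\lambda\Big),\qquad Z_B=\sum_{i\le n}\varepsilon_i\mathbf 1_B(X_i).$$
Substituting $Y_i=g(X_i)+c^*X_i+\varepsilon_i$ in the definition of $p_n(A)$ gives
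$$t_n(A)\,\frac{p_n(A)-c^*}\lambda=\Big(H+\sum_{B\subseteq A}Z_B\Big)+c^*\sum_{i\le n}(X_i-x^{B_i})\mathbf 1_A(X_i)-\sum_{i\le n}(g_+-g\mathbf 1_A)(X_i).$$
The middle term lies in $[0,nc^*h]$, the last sum is nonnegative, and $t_n(A)\ge n$. It therefore suffices to bound the first term by $\zeta_nt_n(A)$ in absolute value.

Put $w_B=1/(1+\lambda x^B)$ and
$$Q=\frac{H^2}{nd^2}+\sum_{B:\,n_B>0}w_B\frac{Z_B^2}{n_B\sigma^2}.$$
If $d=0$ or $\sigma=0$, the corresponding numerators vanish almost surely and those terms are omitted. By Cauchy–Schwarz, simultaneously for all $A$,
$$\Big(H+\sum_{B\subseteq A}Z_B\Big)^2\le Q\Big(nd^2+\sigma^2\sum_{B\subseteq A}n_B(1+\lambda x^B)\Big)\le s^2Q\,t_n(A)\le\frac{s^2Q}n\,t_n(A)^2.\tag{B.1}$$

It remains to bound $Q$. Let $k=(1+\ln n)/h$. The total weight $W=\sum_{B:\,n_B>0}w_B$ is at most $1+k$:

- If $\lambda\ge1$, then $W\le1+\sum_{j=1}^n1/(jh)\le1+k$, because at most $n$ bins are occupied.
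- If $C\le1+\ln(1/h)$, then $W\le n\le k$ for $n\le1/h$, and $W\le C/h\le k$ for $n>1/h$.

If $Z$ is $v$-subgaussian and $\Gamma$ is an independent standard Gaussian, then
$$\mathbb Ee^{Z^2/(4v)}=\mathbb Ee^{\Gamma Z/\sqrt{2v}}\le\mathbb Ee^{\Gamma^2/4}=\sqrt2.$$
By Jensen's inequality, $\mathbb Ee^{wZ^2/(4v)}\le2^{w/2}$ for $w\in[0,1]$.

Given $\mathbf X$, the $Z_B$ are independent and $n_B\sigma^2$-subgaussian. The variable $H$ is a function of $\mathbf X$. It is $nd^2$-subgaussian by Hoeffding's lemma, since $0\le g_+\le2d$. Conditioning first on $\mathbf X$, we get
$$\mathbb Ee^{Q/4}\le\sqrt2\cdot2^{(1+k)/2}\le2e^{k/2}.$$
By Markov's inequality, $Q\le4\ln(1/\delta)+2k$ with probability at least $1-2\delta$. On this event $s\sqrt{Q/n}\le\zeta_n$, because $\sqrt2\,s\le\kappa\max(\sigma,d)$. The claim follows from (B.1). ∎

## C Proofs of Section 4

*Proof of Lemma 4.1.* Every proposal in an active bin has been accepted, and a sum of positive parts is the largest sum over a subset of the terms. Hence
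$$n\hat\Phi_n(c)=\max_A\ t_n(A)\big(p_n(A)-c\big),$$
with $A$ ranging over unions of active bins. Since $t_n(A)>0$, this vanishes exactly at $c=\max_Ap_n(A)$. ∎

*Proof of Lemma 4.2.* Fix $B$. Write $N_n=N_n^B$ and $V_n=\sum_{i\le n}a_i\varepsilon_i\mathbf 1_B(X_i)$, and define
$$U_B=\sup_{n:\,N_n\ge1}\bigg(\frac{|V_n|}{N_n}-\sigma\sqrt{\frac\ell{2N_n}}\bigg)_+.$$
The bound on $|\hat r_n^B-r(x)|$ follows from Hölder continuity and $\sigma\le\bar\sigma$. If $\sigma=0$, then $U_B=0$, so assume $\sigma>0$.

Condition on $\mathbf X$. Then $a_i$ depends only on earlier noises, so $\exp(tV_n-t^2\sigma^2N_n/2)$ is a supermartingale for every real $t$. For $z,K>0$, Ville's inequality with $t=\pm z/(\sigma^2K)$ yields
$$\mathbb P\big(\exists n:\ N_n\le K,\ |V_n|\ge z\mid\mathbf X\big)\le2e^{-z^2/(2\sigma^2K)}.$$
If $U_B>u>0$, there are $n$ and $m\in\{(5/4)^j:j\ge0\}$ with $m\le N_n\le5m/4$ and $|V_n|\ge\sigma\sqrt{\ell m/2}+um$. Summing over these $m$ and integrating over $u$ gives
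$$\mathbb E[U_B\mid\mathbf X]\le\sum_m\int_0^\infty2e^{-\ell/5-2mu^2/(5\sigma^2)}\,du=\sigma e^{-\ell/5}\frac{\sqrt{5\pi/2}}{1-\sqrt{4/5}}\le27\sigma(\delta/M)^{1/5}.\qquad∎$$

*Proof of Proposition 4.3.* Lemma 4.1 and the upper bound in (3.2) give $\hat c_m^-\le c^*$ for $1\le m\le n$. If task $m+1\le n+1$ is declined in $B$, then $N_m^B\ge1$, and every $x\in B$ satisfies
$$r(x)-U_B\le\hat r_m^B+\eta_m^B<\hat c_m^-x^B\le c^*x.$$
This proves the first assertion.

Now let $A$ be the union of the bins that are active at step $n$ and on which $g$ is somewhere positive. The function $g_+-g\mathbf 1_A$ is at most $b$ on $A$, because $g\ge-b$ there. It vanishes on the other active bins. It is at most $U_B$ on each inactive bin $B$, by the first assertion. Lemma 4.1 and the lower bound in (3.2) therefore give
$$\hat c_n\ge p_n(A)\ge c^*-\lambda(\zeta_n+b+\bar U_n)=c^*-\xi_n-\lambda\bar U_n.\qquad∎$$

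*Proof of Proposition 4.4.* Call task $n+1$ *exceptional* if it is the first in its bin or if $G_n$ fails. By (2.1) and the independence of $\Theta$, the expected number of exceptional tasks up to $\Theta$ is at most
$$M+\mathbb E\sum_{n<\Theta}2n\delta\le M+\delta\tau^2.$$
Each of them has loss at most $(1+\lambda C)\rho$.

Consider any other task $n+1$, with duration $x$ and bin $B$. If it is declined, then $\Delta_{n+1}=g_+(x)\le U_B$ by Proposition 4.3. If it is accepted, then $\Delta_{n+1}=(-g(x))_+$, and the acceptance rule and Lemma 4.2 give $r(x)\ge\hat c_n^-x^B-2\eta_n^B-U_B$. By Proposition 4.3, this implies
$$-g(x)\le c^*h+(2\xi_n+\lambda\bar U_n)x+2\eta_n^B+U_B.$$
In both cases,
$$\Delta_{n+1}\le\big(U_B+\lambda C\bar U_n\big)+2\lambda C\zeta_n+2b\big(1+\lambda a_{n+1}X_{n+1}\big)+a_{n+1}\bar\sigma\sqrt{2\ell/N_n^B}.$$
We sum these four nonnegative terms over the non-exceptional tasks up to $\theta\le\Theta$ and take expectations.

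1. The first contributes at most $27(1+\lambda C)\sigma\tau(\delta/M)^{1/5}$. To see this, extend the sum to $\Theta$, condition on $(\mathbf X,\Theta)$ and apply Lemma 4.2.
2. Since $\sqrt n\,\zeta_n$ is nondecreasing, $\sum_{n\le\Theta}\zeta_n\le2\Theta\zeta_\Theta$. The function $y\mapsto y\zeta_y$ is concave on $[1,\infty)$, as are $\sqrt y$ and $\sqrt{y(1+\ln y)}$. So the second term contributes at most $4\lambda C\tau\zeta_\tau$.
3. Since $\sum_{n\le\theta}a_nX_n\le T+C$, the third contributes at most $(4\tau+2\lambda C)b$.
4. Each acceptance raises the count of its bin by one. The terms $a_{n+1}/\sqrt{N_n^B}$ thus sum to at most $2\sum_B\sqrt{N_\theta^B}\le2\sqrt{M\Theta}$. So the fourth contributes at most $\bar\sigma\sqrt{8M\ell\tau}$.

Lemma 2.1 completes the proof. ∎

*Proof of Theorem 4.5.* The symbol $\lesssim$ hides universal constants only. Set $\omega=L^{1/(2\beta+1)}\tau^{-\beta/(2\beta+1)}$, so that
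$$M=\lceil C\omega^2\tau\rceil,\qquad h\le1/(\omega^2\tau),\qquad Lh^\beta\le\omega.$$
The claim is that $R(T)\lesssim\max(\lambda C,\sqrt C)\rho\,\omega\tau\sqrt{\ln\tau}$. Suppose that
$$\tau\ge2,\qquad \omega^2\tau\ge1,\qquad M\le2C\omega^2\tau,\qquad \ell\le4\ln\tau,\qquad \omega\le\rho.\tag{C.1}$$
Then $1/h\le2\omega^2\tau$, $\zeta_\tau\lesssim\rho\omega\sqrt{\ln\tau}$ and $\bar\sigma\le2\rho$, and hence
$$R_1\lesssim(\lambda C+\sqrt C)\rho\,\omega\tau\sqrt{\ln\tau}.$$
In each case we check (3.1) and (C.1), and then bound $R_2$.

*Case (a).* Condition (3.1) holds, $\tau\ge2$, and $\omega^3\tau\ge1$ because $L\ge1$ and $\beta\le1$. If $\lambda C\omega>1$, the bound $R(T)\le\rho\tau$ already suffices. Otherwise,
$$1\le\lambda C\le1/\omega\le\omega^2\tau\le\tau.$$
This gives $1/\omega\le M\le2C\omega^2\tau\le2\omega\tau\le\tau^2$. Together with $T\le\tau$ and $\omega\le1\le\rho$, it proves (C.1).

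Next, $h\le\omega$, so $b\le4\lambda C\rho\omega$. Also $T\ge\tau/(2\lambda)\ge\omega\tau/2$, so $\delta\le4/(\omega\tau)^2\le4\omega^4$. Consequently,
$$M\le2\omega\tau,\qquad \delta\tau^2\le4/\omega^2\le4\omega\tau,\qquad \delta/M\le4\omega^5.$$
These bounds and $1\le\lambda C\le\tau$ yield $R_2\lesssim\lambda C\rho\,\omega\tau$.

*Case (b).* Fix $\lambda,C,L,\beta,\rho$, and let $O(\cdot)$ depend on these parameters only. As $T\to\infty$, we have $\omega\to0$ and $\omega^2\tau\to\infty$, so (3.1) and (C.1) eventually hold. Since $\tau^{-1/3}=O(\omega)$,
$$b=O(\omega),\qquad M=O(\omega\tau),\qquad \delta\tau^2=O(1),\qquad \delta^{1/5}=O(\tau^{-2/5})=O(\omega).$$
Thus $R_2=O(\omega\tau)$, which is at most $\lambda C\rho\,\omega\tau\sqrt{\ln\tau}$ once $T$ is large enough. ∎

*Proof of Proposition 4.6.* Take uniform durations, zero noise (which is $1$-subgaussian) and $r\equiv-\gamma$ with $\gamma\in(0,1]$. Then $c^*=\hat c_n=0$ and $R(T)=\gamma\,\mathbb E\sum_{n\le\theta}a_n$. The first task is always accepted, so $\gamma=1$ proves the first assertion.

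For the second, let $m=\lfloor\lambda T/4\rfloor$ and $\gamma=\sqrt{M\ell/(4m)}$, which is at most $1$ for large $T$. A task is accepted whenever its bin has received at most $2m/M$ earlier proposals, since then $N_n^B=0$ or $\eta_n^B\ge\gamma$. By Markov's inequality, each of the first $m$ tasks is accepted with probability at least $1/2$.

The variable $S_1+\dots+S_m+m$ is independent of the decisions and has mean at most $T/2$. With probability at least $1/2$ it is at most $T$, and then $\theta>m$. Therefore
$$R(T)\ge\frac{\gamma m}4=\frac{\sqrt{M\ell m}}8\ge\frac{\tau^{2/3}\sqrt{\ln\tau}}{18},$$
where we used $M\ge\tau^{1/3}$, $\ell\ge\ln\tau$ and $m\ge\tau/5$ for large $T$. ∎
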